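\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Lo}{L^*}
\newcommand{\So}{S^*}
\newcommand{\tL}{\widetilde L}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar\epsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\title{Robust Tensor Decomposition at the Optimal Corruption Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

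\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a symmetric $n\times n\times n$ tensor of CP rank $r$ after an adversary has overwritten some of its entries. For orthogonal $\mu$-incoherent components, we give an algorithm that succeeds whenever each slice has at most $c\,n^2/(\mu^4r)$ corrupted entries, where $c$ is an absolute constant. Nothing else is assumed about the corruptions or the weights of the components, and the running time is $\tilde O(n^4+r^{4.1})$. This level is optimal up to the value of $c$. The result removes the block structure required by Anandkumar, Jain, Shi and Niranjan, and raises the total number of corruptions by a factor of order at least $n^{1/3}r^{2/3}\mu^2$. Known guarantees based on Tucker rank allow a fraction of order $r^{-3}$ per slice. We show that no such guarantee can exceed $r^{-2}$, whereas ours reaches $r^{-1}$. The same level is attained in polynomial time for non-orthogonal components with bounded condition number. The main tool is a CP decomposition procedure whose total error in the components is within a dimension-free factor of the Frobenius norm of an arbitrary perturbation.
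\end{abstract}

\section{Introduction}
This paper determines, up to a constant factor, how many adversarial corruptions per slice a low rank tensor can withstand. We observe
\begin{equation}\label{eq:model}
T=\Lo+\So+Z,\qquad \Lo=\sum_{i=1}^r\sigma_i\,u_i\otimes u_i\otimes u_i ,
\end{equation}
where $u_i\in\R^n$ are unit vectors and $\sigma_i>0$. The tensor $\So$ is sparse with entries of any size, and $Z$ is dense noise, possibly zero. The task is to recover the terms of the CP decomposition of $\Lo$, and with them $\So$.

Anandkumar, Jain, Shi and Niranjan~\cite{AJSN} studied this problem for orthonormal $u_i$ with $\|u_i\|_\infty\le\mu/\sqrt n$ and $Z=0$. Their main theorem requires the support of $\So$ to consist of $B$ combinatorial cubes of side at most $d$, any two of which share fewer than $\eta d$ indices, where
\begin{equation}\label{eq:block}
d=O\big((n/r\mu^3)^{2/3}\big),\qquad B=O\big(\min(n^{2/3}r^{1/3},\eta^{-3/2})\big).
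\end{equation}
Such a support covers only an $O(n^{-1/3})$ fraction of the tensor. Without blocks, their analysis allows $O(\sqrt n/(r\mu^3))$ corruptions per fiber. This is less than matrix robust PCA tolerates, and they read it as suggesting that matrix methods are better for unstructured corruptions. We show that tensor methods need no such structure.

\subsection{Summary of Results}
\paragraph{Proposed method:} The algorithm alternates between choosing a set of suspect entries greedily and decomposing the tensor obtained by filling in these entries from the current estimate. It starts from zero and treats all $r$ components together.

\paragraph{Decomposition under arbitrary perturbations:} Given any tensor $X$, our decomposition procedure finds pairs $(\lambda_i,v_i)$ with $\sum_i\|\lambda_iv_i-\sigma_iu_i\|^2=O(\fro{X-\Lo}^2)$, up to any chosen additive tolerance (Theorem~\ref{thm:decomp}). The constant depends only on the conditioning of the $u_i$. The perturbation may be much larger than some of the weights.

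\paragraph{Guaranteed recovery:} The iteration converges linearly to $(\Lo,\So)$ if every slice of $\So$ has at most $c\,n^2/(\mu^4r)$ non-zeros (Theorem~\ref{thm:main}). The ratio $\sigma_{\max}/\sigma_{\min}$ plays no role, the components need not be orthogonal, and the result is stable under dense noise. At $n^2/(\mu^4r)$ corruptions per slice, recovery is impossible in general (Theorem~\ref{thm:lower}).

\paragraph{Separation from matrix and Tucker methods:} Theorem~\ref{thm:lower} also limits all methods that use only matrix rank or Tucker rank. The table gives the orders of magnitude for orthogonal components with $\mu=O(1)$.
\begin{center}
\begin{tabular}{llll}
\toprule
Structure used & Corruptions allowed & Depends on $\sigma_{\max}/\sigma_{\min}$ & Impossible at\\
\midrule
Matrix rank \cite{HKZ,NNSAJ} & $n/r$ per fiber & no & $n/r$ per slice\\
Tucker rank \cite{DTMC} & $n/r^3$ per fiber & yes & $n^2/r^2$ per slice\\
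Tucker rank \cite{CLX} & at most $n^2/r^3$ per slice & yes & $n^2/r^2$ per slice\\
CP rank \cite{AJSN} & blocks as in \eqref{eq:block} & no & $n^2/r$ per slice\\
CP rank, this paper & $n^2/r$ per slice & no & $n^2/r$ per slice\\
\bottomrule
\end{tabular}
\end{center}
A bound of $k$ per fiber implies a bound of $kn$ per slice. The converse fails, since a slice bound lets the adversary destroy whole fibers.

\paragraph{Overview of techniques:} The analysis in \cite{AJSN} passes between the entrywise and spectral norms, and the blocks are used to control this conversion. We track the Euclidean error in the vectors $\sigma_iu_i$. If this error is $D$, then, after trimming, the estimate differs from $\Lo$ by $O(\sqrt{s\mu^4r/n^2}\,D)$ in Frobenius norm on any set with $s$ entries per slice. To get a contraction at the optimal $s$, the decomposition step must convert Frobenius error back to component error while losing only a constant. A factor of $\log r$ would already be too much.

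Two difficulties arise in that step. First, a light component must be found although the total noise exceeds its weight. We show that the noise affects each component only through a few contractions, whose squared norms sum to a constant times the total squared noise. Second, the noise creates false components. A greedy Gram--Schmidt rule keeps their total squared weight small, and a dimension count shows that it loses little true weight.

\subsection{Applications}
\paragraph{Corrupted moments:} Third moments of many latent variable models have the form $\Lo$ \cite{AGHKT}, and learning from corrupted moments is one of the applications proposed in \cite{AJSN}. Suppose that certain pairs of variables cannot be measured reliably together, that these pairs form a graph of maximum degree $k$, and that every moment involving such a pair is arbitrary. Whole fibers are then lost, but each slice has at most $3kn$ corruptions. For well-conditioned components, Theorem~\ref{thm:main} allows $k$ of order $n/(\mu^4r)$. It needs no clean second moment for whitening.

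\subsection{Related Work}
\paragraph{Robust matrix decomposition:} Convex methods were analyzed in \cite{CSPW,CLMW,HKZ} and non-convex ones in \cite{NNSAJ,YPCC}. Applied to our setting, \cite{HKZ,NNSAJ} allow a corrupted fraction of order $1/(\mu^2r)$ in every fiber. For bounded $\mu$ our condition includes these patterns, up to the constant. For large $\mu$ neither condition includes the other. Our outer loop follows the scheme of Yi et al.~\cite{YPCC}: select large residuals by sorting, keep the factors incoherent, and bound the error on sparse sets. Approximate projections inside such iterations were studied in \cite{HIS}.

\paragraph{Robust Tucker decomposition:} The closest work in our corruption model is that of Cai, Li and Xia~\cite{CLX}, who also bound the error on slice sparse sets. Their bound carries a factor $r^3$ and powers of the condition number. Dong et al.~\cite{DTMC} improve the dependence on the condition number under fiber sparsity, and give a comparison of the two results. Shen and Xia~\cite{SX} treat slice sparse corruptions together with heavy-tailed noise. These works cover a larger class of tensors than we do. Theorem~\ref{thm:lower}(b) shows that our corruption level cannot be reached on that class.

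\paragraph{Random corruptions:} For uniformly random supports, Driggs et al.~\cite{DBB} show that atomic norm minimization, which is intractable in general, tolerates a constant fraction of corruptions. Shah et al.~\cite{SRT} reduce robust CP decomposition to matrix robust PCA through contractions. Our supports are adversarial, and their contractions can be fully dense.

\paragraph{Noisy CP decomposition:} The power method analysis of \cite{AGHKT} needs noise that is small compared with the least weight. Auddy and Yuan~\cite{AY} prove gap-free perturbation bounds for orthogonally decomposable tensors. The Frobenius norm approximation algorithms of \cite{BCV,SWZ} take time exponential in the rank or return a tensor of larger rank. Our initialization adapts two known ideas: random contractions with one unusually large Gaussian coordinate, as in Ma, Shi and Steurer~\cite{MSS}, and spectral truncation before contracting, as in Schramm and Steurer~\cite{SS}. Searching for rank one matrices in the span of the slices is also a familiar approach; see for example \cite{KP}. What we add is a dimension-free bound on the total error, for arbitrary weights and with at most $r$ output terms.

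\section{Proposed Algorithm}
\paragraph{Notations:} We write $\|\cdot\|$ for the Euclidean and spectral norms and $\fro\cdot$ for the Frobenius norm. For unit vectors, $P_v=I-vv^\top$ and $\dist(v,u)=\min(\|v-u\|,\|v+u\|)$. The latter is a metric on lines, and $\dist(v,u)\le\sqrt2\,\|P_uv\|$. A set $\Omega\subseteq[n]^3$ is \emph{$s$-sparse} if each of the $3n$ slices, obtained by fixing one index, contains at most $s$ of its elements. The map $\cP_\Omega$ sets the entries outside $\Omega$ to zero. The parameters $\kappa$ and $\mu$ are those of condition (L) in Section~\ref{sec:theory}, and throughout
\[
K=100\kappa,\qquad \nu=\mu^4r/n^2 .
\]

\paragraph{Tensor preliminaries:} For a tensor $X$ and a vector $x$, let $X(x)$ be the matrix $\sum_ax_aX(a,:,:)$. If $X$ is symmetric, then $X(x)y=X(y)x$, and the matrix $G=\sum_aX(e_a)^2$ satisfies $x^\top Gy=\ip{X(x)}{X(y)}$.

A \emph{factor list} consists of $r$ pairs $(\lambda_j,v_j)$, each of which either has $\lambda_j>0$ and $\|v_j\|=1$ or equals $(0,0)$. Its error is
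\[
\err=\min_{\pi}\Big(\sum_{j=1}^r\|\lambda_jv_j-\sigma_{\pi(j)}u_{\pi(j)}\|^2\Big)^{1/2},
\]
where $\pi$ ranges over permutations. For any two such pairs, the triangle inequality gives
\begin{equation}\label{eq:elem}
|\lambda-\sigma|\le\|\lambda v-\sigma u\|,\qquad \max(\lambda,\sigma)\,\|v-u\|\le2\|\lambda v-\sigma u\| .
\end{equation}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: robust CP decomposition.} Input: $T,r,\kappa,\mu,s$, accuracy $\delta$, failure probability $p$.

\smallskip\noindent
Start from the zero factor list. Repeat steps 1--3 for $t_*=\lceil\log_2(2+4\kappa^3\fro T/\delta)\rceil$ rounds.
\begin{enumerate}
\item \emph{Trim.} For each $a\in[n]$ with $\sum_jv_j(a)^4>16\nu$, choose $h>0$ with $\sum_j\min(|v_j(a)|,h\lambda_j)^4=16\nu$ and clip each $v_j(a)$ to $[-h\lambda_j,h\lambda_j]$. Call the resulting vectors $\tilde v_j$, and put $\tL=\sum_j\lambda_j\tilde v_j^{\otimes3}$.
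\item \emph{Select.} Start with $\Omega=\emptyset$ and scan the positions by decreasing $|T-\tL|$. Add a position to $\Omega$ if each of its three slices has fewer than $2s$ elements of $\Omega$ so far.
\item \emph{Decompose.} Replace the factor list by the output of Procedure 1 on $T-\cP_\Omega(T-\tL)$, with tolerance $\zeta=\delta/(4K^{15})$ and failure probability $p/t_*$.
\end{enumerate}
Return the final list, $\widehat L=\sum_j\lambda_jv_j^{\otimes3}$, and the tensor $\widehat S$ that keeps the entries of $T-\widehat L$ of magnitude greater than $7\sqrt r\,\delta$.
\smallskip\hrule\medskip

\noindent\textbf{Procedure 1: CP decomposition.} Input: $X_0,r,\kappa$, tolerance $\zeta$, failure probability $p$. Put $\omega=\zeta/\sqrt r$.
\begin{enumerate}
\item \emph{Compress.} Symmetrize $X_0$, and let $\cV$ be the span of the top $r$ left singular vectors of the $n\times n^2$ flattening of the result. Project all three modes onto $\cV$ to get a symmetric tensor $X$. Let $G=\sum_aX(e_a)^2$.
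\item \emph{Initialize.} For each scale $\tau=1.005^k\omega\le3\kappa\fro X$, $k=0,1,\dots$, set
\[
(\Sigma,\Lambda)=(I,\ \tau)\ \text{ if }\kappa=1,\qquad (\Sigma,\Lambda)=\big(\tau^2(G+\tau^2I)^{-1},\ K^6\tau\big)\ \text{ if }\kappa>1 .
\]
Let $H=\Ex\,X(\theta)^2$ for $\theta\sim\mathcal N(0,\Sigma)$, and let $\Pi$ project onto the eigenspaces of $H$ with eigenvalue at most $\Lambda^2$. For each of $N_1$ independent draws of $\theta$, take as a \emph{seed} a unit eigenvector for the largest eigenvalue of $\Pi X(\theta)\Pi$ on $\cV$.
\item \emph{Refine.} For a unit vector $v$, let $x(v)$ be a minimizer of
\begin{equation}\label{eq:ls}
\fro{P_vX(x)P_v}\quad\text{subject to}\quad \ip xv=1,\ \ \|x\|\le2\kappa .
\end{equation}
From each seed, repeat $N_2$ times the update $v\leftarrow Mv/\|Mv\|$ with $M=X(x(v))$, dropping the seed if $Mv=0$. For the final $v$, record $x=x(v)$, $\lambda=v^\top X(x)v$ and the residual $\rho=\fro{X(x)-\lambda vv^\top}$. If $\lambda<0$, negate $\lambda,v,x$. Call the record a \emph{candidate} if $\lambda>0$ and $\rho\le K^{-8}\lambda$.
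\item \emph{Remove duplicates.} Scan the candidates by increasing $\rho$. \emph{Keep} one if $\dist(v,v')>1/(2K)$ for every $v'$ kept before it.
\item \emph{Prune.} Scan the kept candidates by decreasing $\lambda$. \emph{Accept} one if $v$ is at distance at least $1/K$ from the span of the vectors accepted before it. Return the accepted pairs $(\lambda,v)$, padded with zeros.
\end{enumerate}
\hrule\medskip

We take $N_2=\lceil\log_2(2+2\kappa\fro X/\omega)\rceil$ and $N_1=\lceil p_0^{-1}\log(r/p)\rceil$, where
\begin{equation}\label{eq:p0}
p_0=c_0r^{-1.1}\ \text{ if }\kappa=1,\qquad p_0=\tfrac12(8r)^{-K^{18}}\ \text{ if }\kappa>1,
\end{equation}
and $c_0>0$ is a small absolute constant. The accepted vectors are linearly independent and lie in $\cV$, so there are at most $r$ of them.

\paragraph{Computational complexity:} We count operations on real numbers. Symmetric eigenproblems and least squares problems over a ball are treated as solvable exactly at cubic cost. The notation $\tilde O$ hides powers of $\log(2+n\kappa(1+\fro T/\delta)/p)$. Trimming (by sorting), selection and compression cost $O(n^4)$ per round. Everything else can be done in a basis of $\cV$, since projecting $x$ onto $\cV$ preserves the objective and the constraints in \eqref{eq:ls}. Computing $H$ costs $O(r^4)$ per scale. Each seed and each update costs $O(r^3)$, because the squared objective in \eqref{eq:ls} equals $x^\top Gx-2\|X(v)x\|^2+\ip{X(v)v}{x}^2$. Steps 4 and 5 cost $O(m^2r+mr^2)$ for $m$ candidates. Every output weight is at most $2\kappa\fro{X_0}$, so the input in round $t$ has norm at most $(1+2\kappa r)^t\fro T$. Hence $N_2$ and the number of scales are $\tilde O(1)$. The total is
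\[
\tilde O(n^4+r^{4.1})\ \text{ if }\kappa=1,\qquad \tilde O\big(n^4+(8r)^{O(\kappa^{18})}\big)\ \text{ if }\kappa>1 .
\]
For comparison, the method of \cite{AJSN} takes $\tilde O(n^{4+c}r^2)$ operations in the orthogonal case.

\section{Theoretical Guarantees}\label{sec:theory}
We use two conditions.

\smallskip\noindent\textbf{(L)} The matrix $U=[u_1|\cdots|u_r]$ has linearly independent unit columns and singular values in $[1/\kappa,\kappa]$. Moreover, $\sum_{i=1}^ru_i(a)^4\le\mu^4r/n^2$ for every $a\in[n]$.

\smallskip\noindent\textbf{(S)} The support of $\So$ is $s$-sparse for an integer $s$ with
\[
1\le s\le (100\kappa)^{-34}\,\frac{n^2}{\mu^4r}.
\]
Orthonormal components are the case $\kappa=1$. The incoherence in (L) follows from the entrywise bound $\|u_i\|_\infty\le\mu/\sqrt n$ used in \cite{AJSN}. The tensors $\So$ and $Z$ need not be symmetric and may depend on $\Lo$. We have not tried to optimize the numerical constants or the powers of $\kappa$.

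\begin{theorem}[Recovery at the optimal corruption level]\label{thm:main}
Let $T$ be as in \eqref{eq:model}, and assume (L) and (S). With probability at least $1-p$, the factor list returned by Algorithm 1 satisfies
\[
\err\le\delta+(100\kappa)^{16}\fro Z .
\]
If $Z=0$, then on the same event, after relabeling the components,
\begin{gather*}
|\lambda_i-\sigma_i|\le\delta,\qquad\|v_i-u_i\|\le2\delta/\sigma_i\qquad\text{for all }i\in[r],\\
\fro{\widehat L-\Lo}\le7\sqrt r\,\delta,\qquad\|\widehat S-\So\|_\infty\le14\sqrt r\,\delta,\qquad\supp\widehat S\subseteq\supp\So .
\end{gather*}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Running the algorithm with $\delta/(14n^2)$ in place of $\delta$ gives all the error bounds in the form stated in \cite[Theorem 1]{AJSN}, and changes only logarithmic factors in the cost.

\paragraph{Comparison with block sparsity:} The earlier model is a special case, up to the absolute constants left unspecified in \eqref{eq:block}.

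\begin{corollary}[Blocks with arbitrary overlaps]\label{cor:block}
Assume (L) with $\kappa=1$. Theorem~\ref{thm:main} applies whenever $\supp\So$ is contained in a union of $B$ cubes of side at most $d$ and $Bd^2\le c\,n^2/(\mu^4r)$, for an absolute constant $c>0$. This holds under \eqref{eq:block} with small enough constants, even if the term involving $\eta$ is deleted. Condition \eqref{eq:block} allows $O(n^{8/3}/(\mu^6r^{5/3}))$ corruptions in total, while (S) allows $\Omega(n^3/(\mu^4r))$.
\end{corollary}

\paragraph{Optimality and comparison with other methods:} One example gives all three limits in the table of Section 1.1.

\begin{theorem}[Limits of CP, Tucker and matrix methods]\label{thm:lower}
Let $r$ be a power of two, let $m\le n$ be a positive multiple of $r$, and put $\mu=\sqrt{n/m}$. There is a tensor $L_0=\sum_{i\le r}u_i^{\otimes3}$, with orthonormal $u_i$ and $\|u_i\|_\infty=\mu/\sqrt n$, that has the following properties.
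\begin{enumerate}
\item[(a)] The support of $L_0$ is $n^2/(\mu^4r)$-sparse.
\item[(b)] Some symmetric $L_1\ne L_0$ differs from $L_0$ on an $n^2/(\mu^4r^2)$-sparse set. Its flattenings have the same column space as those of $L_0$, and their non-zero singular values lie in $[1,2]$.
\item[(c)] Some $L_2\neq L_0$ differs from $L_0$ in only $n/(\mu^2r)$ entries. Its mode-$1$ flattening and its slices along modes $2$ and $3$ have the same ranks as those of $L_0$, and leverage scores at most four times as large.
\end{enumerate}
\end{theorem}

By (a), the input $2L_0$ can be read as $2L_0+0$ or as $L_0+L_0$. So no algorithm, whatever its running time, improves (S) by more than a constant factor when $\kappa$ is bounded. Likewise $L_1+0=L_0+(L_1-L_0)$. Hence no guarantee that covers all incoherent, well-conditioned tensors of Tucker rank $(r,r,r)$ can allow $n^2/(\mu^4r^2)$ corruptions per slice. Part (c) gives the corresponding limit for matrix robust PCA on one flattening or one family of slices. These comparisons do not depend on how the competing methods are analyzed.

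\subsection{Analysis of Procedure 1}\label{sec:proc}
The next theorem uses neither incoherence nor sparsity.

\begin{theorem}[Decomposition under arbitrary perturbations]\label{thm:decomp}
Suppose $U$ has linearly independent unit columns and singular values in $[1/\kappa,\kappa]$. For every tensor $X_0$ and every $\zeta>0$, with probability at least $1-p$ the output of Procedure 1 satisfies
\[
\err\le K^{15}\big(\fro{X_0-\Lo}+\zeta\big).
\]
\end{theorem}

We explain here why the procedure can work one component at a time. Write the compressed tensor as $X=\Lo+E$. Let $y_1,\dots,y_r$ be the columns of $Y=U(U^\top U)^{-1}$, so that $Y^\top U=I$ and $\|Y\|\le\kappa$. Put $\eps_i=\fro{E(y_i)}$. Then $\sum_i\eps_i^2\le\kappa^2\fro E^2$. By symmetry, for all $x$,
\begin{equation}\label{eq:key}
X(y_i)=\sigma_iu_iu_i^\top+E(y_i),\qquad X(x)y_i=\sigma_i\ip x{u_i}u_i+E(y_i)x .
\end{equation}
The other components do not appear here, and the noise appears only through $E(y_i)$. As a result, the residual computed in step 3 certifies the accuracy of a candidate near $u_i$, however large $\fro E$ is.

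\begin{lemma}[Residuals certify accuracy]\label{lem:cert}
Let $v$ be a unit vector with $\alpha:=\|v-u_i\|\le1/K$. Let $\ip xv=1$, $\|x\|\le2\kappa$, $\lambda\in\R$ and $\rho=\fro{X(x)-\lambda vv^\top}$. Then
\[
|\lambda-\sigma_i|+\sigma_i\alpha\le12\kappa^2(\rho+\eps_i).
\]
\end{lemma}
\begin{proof}
Drop the index $i$, and put $a=\ip vy$ and $b=\ip xu$. Since $\ip uy=\ip xv=1$,
\begin{equation}\label{eq:ab}
|a-1|\le\kappa\alpha\le0.01,\qquad|b-1|\le2\kappa\alpha\le0.02 .
\end{equation}
By \eqref{eq:key}, $\|\lambda av-\sigma bu\|\le h:=2\kappa(\rho+\eps)$. Applying $P_v$ and using $\|P_vu\|\ge0.99\alpha$ gives $\sigma\alpha\le1.1h$. Taking the inner product with $v$ gives $|\lambda a-\sigma b(1-\alpha^2/2)|\le h$. Hence $0.99|\lambda-\sigma|\le h+3.1\kappa\sigma\alpha$, and so $|\lambda-\sigma|\le4.5\kappa h$. The two bounds add up to at most $6\kappa h$.
\end{proof}

Appendix~\ref{app:decomp} completes the proof in three phases. Every component that dominates its own share of the noise receives a seed. The refinement turns that seed into a candidate with small residual. Finally, steps 4 and 5 select an accurate list.

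\section{Conclusion}
For well-conditioned, incoherent CP decompositions, the number of adversarial corruptions per slice that can be corrected has order $n^2/(\mu^4r)$, and this order is attained in polynomial time. It exceeds the limit for Tucker methods by a factor of order $r$. The result is theoretical: the constants are far from practical and we report no experiments. For non-orthogonal components the running time is polynomial only when $\kappa$ is fixed. We leave open a running time polynomial in $\kappa$, the optimal dependence of (S) on $\kappa$, and the asymmetric and overcomplete cases.

\appendix
\section{Bounds for slice sparse tensors}
In this appendix we assume (L) and fix a factor list with error $D$, labeled so that the optimal permutation is the identity. The vectors $\tilde v_j$ and the tensor $\tL$ are those of step 1 of Algorithm 1.

\begin{lemma}[Trimming]\label{lem:trim}
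We have $\sum_j\tilde v_j(a)^4\le16\nu$ for all $a$, and $\sum_j\lambda_j^2\|\tilde v_j-u_j\|^2\le36D^2$.
\end{lemma}
\begin{proof}
The first claim holds by construction. Consider a coordinate $a$ that is clipped with parameter $h$, and put $m_a=\sum_j\lambda_j^2(v_j(a)-u_j(a))^2$. Let $g_j=(|\tilde v_j(a)|-|u_j(a)|)_+$. The triangle inequality in $\ell_4$ gives $\|g\|_4\ge2\nu^{1/4}-\nu^{1/4}$. Also $g_j\le h\lambda_j$ and $g_j\le|v_j(a)-u_j(a)|$. Therefore
\[
\nu\le\sum_jg_j^4\le h^2m_a .
\]
Next, since $\lambda(t-h\lambda)_+\le t^2/h$ for $t,\lambda\ge0$,
\[
\lambda_j|v_j(a)-\tilde v_j(a)|=\lambda_j(|v_j(a)|-h\lambda_j)_+\le\lambda_j|v_j(a)-u_j(a)|+u_j(a)^2/h .
\]
The $\ell_2$ norm of the left side over $j$ is thus at most $\sqrt{m_a}+\sqrt\nu/h\le2\sqrt{m_a}$. It follows that $\sum_j\lambda_j^2(\tilde v_j(a)-u_j(a))^2\le9m_a$, which also holds at unclipped coordinates. Sum over $a$ and use $\sum_am_a\le4D^2$, from \eqref{eq:elem}.
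\end{proof}

\begin{lemma}[Error on sparse sets]\label{lem:restr}
For every $k$-sparse set $\Gamma$, $\fro{\cP_\Gamma(\tL-\Lo)}\le43\sqrt{k\nu}\,D$.
\end{lemma}
\begin{proof}
Suppose $\sum_jf_j(b)^4\le\nu_1$ and $\sum_jg_j(c)^4\le\nu_2$ for all $b,c$. Two uses of Cauchy--Schwarz give $(\sum_jz_j(a)f_j(b)g_j(c))^2\le\sqrt{\nu_1\nu_2}\sum_jz_j(a)^2$. Each $a$ is the first index of at most $k$ elements of $\Gamma$, so
\[
\Big\|\cP_\Gamma\sum_jz_j\otimes f_j\otimes g_j\Big\|_F^2\le k\sqrt{\nu_1\nu_2}\sum_j\|z_j\|^2 .
\]
The same holds with $z_j$ in either of the other modes. With $z_j=\lambda_j(\tilde v_j-u_j)$,
\[
\tL-\Lo=\sum_j\big(z_j\otimes\tilde v_j\otimes\tilde v_j+u_j\otimes z_j\otimes\tilde v_j+u_j\otimes u_j\otimes z_j+(\lambda_j-\sigma_j)u_j\otimes u_j\otimes u_j\big).
\]
By Lemma~\ref{lem:trim} and \eqref{eq:elem}, the four sums contribute at most $24$, $12$, $6$ and $1$ times $\sqrt{k\nu}\,D$.
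\end{proof}

\begin{lemma}[Greedy selection]\label{lem:greedy}
Let $\Omega^*=\supp\So$ be $s$-sparse, let $R=T-\tL$, and let $\Omega$ be the set built in step 2. Then $X_0=T-\cP_\Omega R$ satisfies
\[
\fro{X_0-\Lo}\le225\sqrt{s\nu}\,D+3\fro Z .
\]
\end{lemma}
\begin{proof}
Assign each position of $\Omega^*\setminus\Omega$ to one of its slices that was already full when the position was scanned. A slice receives at most $s$ positions. A full slice holds $2s$ elements of $\Omega$, of which at least $s$ lie outside $\Omega^*$. They were all scanned before the positions assigned to that slice, so their residuals are at least as large in magnitude. Each element of $\Omega$ lies in three slices, and hence
\[
\fro{\cP_{\Omega^*\setminus\Omega}R}^2\le3\fro{\cP_{\Omega\setminus\Omega^*}R}^2 .
\]
The set $\Gamma=\Omega\cup\Omega^*$ is $3s$-sparse, and
\[
X_0-\Lo=\cP_\Gamma(\tL-\Lo)+\cP_{\Gamma^c}Z+\cP_{\Omega^*\setminus\Omega}R .
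\]
Outside $\Omega^*$ we have $R=\Lo-\tL+Z$. Thus $\fro{X_0-\Lo}\le(1+\sqrt3)\big(\fro{\cP_\Gamma(\tL-\Lo)}+\fro Z\big)$. Apply Lemma~\ref{lem:restr} with $k=3s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $D_t$ be the error after $t$ rounds. Each call to Procedure 1 uses fresh randomness, so with probability at least $1-p$ all calls satisfy the bound of Theorem~\ref{thm:decomp}. Condition (S) says that $\sqrt{s\nu}\le K^{-17}$. With Lemma~\ref{lem:greedy},
\[
D_{t+1}\le K^{15}\big(225K^{-17}D_t+3\fro Z+\zeta\big)\le\tfrac12D_t+K^{15}(3\fro Z+\zeta).
\]
We next bound $D_0=(\sum_i\sigma_i^2)^{1/2}$. Applying $Y^\top$ to all three modes of $\Lo$ gives the diagonal tensor with entries $\sigma_i$, so $D_0\le\kappa^3\fro\Lo$. In the first round $\tL=0$ and $\fro{X_0}\le\fro T$. Lemma~\ref{lem:greedy} then gives $\fro\Lo\le\fro T+225K^{-17}D_0+3\fro Z$. Hence $D_0\le2\kappa^3(\fro T+3\fro Z)$. By the choice of $t_*$ and $\zeta$,
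\[
D_{t_*}\le2^{-t_*}D_0+2K^{15}(3\fro Z+\zeta)\le\delta+K^{16}\fro Z .
\]

Now let $Z=0$. The bounds on $\lambda_i$ and $v_i$ follow from \eqref{eq:elem}. The same inequality gives
\[
\fro{\lambda_iv_i^{\otimes3}-\sigma_iu_i^{\otimes3}}\le|\lambda_i-\sigma_i|+3\sigma_i\|v_i-u_i\|\le7\|\lambda_iv_i-\sigma_iu_i\|,
\]
so $\fro{\widehat L-\Lo}\le7\sqrt r\,\delta$. Every entry of $T-\widehat L$ is therefore within $7\sqrt r\,\delta$ of the corresponding entry of $\So$. The final threshold removes all entries outside $\supp\So$, and changes any entry by at most $7\sqrt r\,\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:block}}
A slice meets a cube of side at most $d$ in at most $d^2$ positions, so the support is $Bd^2$-sparse and has at most $Bd^3$ elements. Under \eqref{eq:block}, $Bd^2=O(n^2/(\mu^4r))$ and $Bd^3=O(n^{8/3}/(\mu^6r^{5/3}))$. On the other hand, for any $J\subseteq\mathbb Z_n^2$ of size $s$, the set $\{(a,b,c):(b-a,c-a)\in J\}$ is $s$-sparse and has $sn$ elements. \qed

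\subsection{Proof of Theorem~\ref{thm:lower}}
Write $r=2^k$, and choose $g:[m]\to\mathbb F_2^k$ taking every value $m/r$ times. For each of the $r$ characters $\chi$ of $\mathbb F_2^k$, let $u_\chi(a)=\chi(g(a))/\sqrt m$ for $a\le m$, and $u_\chi(a)=0$ otherwise. These vectors are orthonormal, and $\|u_\chi\|_\infty=\mu/\sqrt n$. The tensor $L_0=\sum_\chi u_\chi^{\otimes3}$ vanishes outside $[m]^3$, and on $[m]^3$
\[
L_0(a,b,c)=rm^{-3/2}\,\mathbf 1\{g(a)+g(b)+g(c)=0\}.
\]
Each non-zero fiber has $m/r$ non-zero entries, and each non-zero slice has $m^2/r$. This proves (a).

For (b), double the entries with $g(a)=g(b)=g(c)=0$. They form an $(m/r)^2$-sparse set. In the flattenings of both $L_0$ and $L_1$, rows with equal $g(a)$ coincide, and rows with different $g(a)$ have disjoint supports. The column space is therefore unchanged. The squared norms of the rows with $g(a)=0$ grow by the factor $1+3/r$. So one singular value moves from $1$ to $\sqrt{1+3/r}$, and the others stay the same.

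For (c), double one non-zero mode-$1$ fiber. In each of the matrices concerned, this doubles at most one column. The column space is unchanged, and the row space $W$ becomes $AW$ for a diagonal matrix $A$ with $I\preceq A\preceq2I$. The leverage score $\max_{0\ne w\in W}w(j)^2/\|w\|^2$ thus grows by a factor of at most four. \qed

\section{Proof of Theorem~\ref{thm:decomp}}\label{app:decomp}
We keep the notation of Section~\ref{sec:proc}. First we bound the effect of compression, by the usual argument for the truncated multilinear SVD \cite{DDV}. Let $X_1$ be the symmetrization of $X_0$, so that $\fro{X_1-\Lo}\le\fro{X_0-\Lo}$. Projecting one mode at a time writes $X_1-X$ as a sum of three orthogonal terms. Each has norm at most $\fro{X_1-\Lo}$ by the Eckart--Young theorem, since the flattening of $\Lo$ has rank $r$. Hence
\begin{equation}\label{eq:E}
\fro E\le(1+\sqrt3)\fro{X_1-\Lo}\le3\fro{X_0-\Lo}.
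\end{equation}

We need a second measure of the noise in a given direction. Define a linear map on matrices by
\[
\cD(M)=\sum_k(y_k^\top My_k)\,u_ku_k^\top .
\]
It fixes each $u_ku_k^\top$, and $\fro{\cD(M)}\le\kappa^4\fro M$. Let $F$ be the tensor given by
\[
F(x)=X(x)-\cD(X(x))=E(x)-\cD(E(x)),\qquad\text{and put}\qquad\varphi(q)^2=\sum_a\|F(e_a)q\|^2 .
\]
Then $\fro F\le2\kappa^4\fro E$ and $\|F(x)q\|\le\|x\|\varphi(q)$. Also $\sum_i\varphi(u_i)^2\le\kappa^2\fro F^2$. Set
\[
\beps_i=\eps_i+\varphi(u_i)+\omega,\qquad\Xi=3\kappa^5\fro E+\zeta .
\]
These bounds give
\begin{equation}\label{eq:budget}
\sum_i\beps_i^{\,2}\le\Xi^2,\qquad\text{and}\qquad\sum_j\varphi(q_j)^2\le\fro F^2\le\Xi^2\ \text{ for every orthonormal family }(q_j).
\end{equation}
Call $i$ \emph{good} if $\beps_i\le K^{-10}\sigma_i$, and \emph{bad} otherwise. Then
\begin{equation}\label{eq:bad}
\sum_{i\text{ bad}}\sigma_i^2\le K^{20}\Xi^2 .
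\end{equation}
For good $i$, \eqref{eq:key} gives $\omega\le\sigma_i\le2\kappa\fro X$. So one of the scales in step 2 lies in $[1.01\sigma_i,1.02\sigma_i]$.

\subsection{Analysis of the initialization}
We use the following bound \cite[Theorem 4.1]{Tropp}. If $A$ is a centered Gaussian symmetric $r\times r$ matrix with $\|\Ex A^2\|\le\Lambda^2$, then $\Pr(\|A\|\ge t)\le2r\,e^{-t^2/(2\Lambda^2)}$.

The matrix $H$ vanishes on $\cV^\perp$, so $\Pi$ commutes with the projection onto $\cV$, and $\Pi X(\theta)\Pi$ is supported on $\cV$. For any centered Gaussian $\theta$ with covariance at most $\Sigma$, we have $\Ex(\Pi X(\theta)\Pi)^2\preceq\Pi H\Pi\preceq\Lambda^2I$. With $\ell=\sqrt{2\log(8r)}\ge2$, this gives
\begin{equation}\label{eq:conc}
\Pr\big(\|\Pi X(\theta)\Pi\|\le\Lambda\ell\big)\ge3/4 .
\end{equation}

\begin{lemma}[Seeds]\label{lem:seed}
Let $i$ be good and $\tau\in[1.01\sigma_i,1.02\sigma_i]$. A seed $v$ drawn at scale $\tau$ satisfies $\dist(v,u_i)\le1/K$ with probability at least the number $p_0$ in \eqref{eq:p0}.
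\end{lemma}
\begin{proof}
Drop the index $i$. Put $\tilde u=\Pi u$ and $z=u-\tilde u$.

\smallskip\noindent\emph{Case $\kappa=1$.} Here $y=u$, $H=G$, $\Lambda=\tau$ and $\eps\le10^{-20}\sigma$. Let $m=\fro{X(z)}$. By the definition of $\Pi$, $m\ge\tau\|z\|\ge1.01\sigma\|z\|$. Since $\Pi$ commutes with $G$, \eqref{eq:key} gives
\begin{align*}
m^2=z^\top Gu&=\sigma\,z^\top X(u)u+\ip{X(z)}{E(u)}\\
&\le\sigma^2\|z\|^2+\sigma\eps\|z\|+\eps m\le m^2/1.01^2+2\eps m .
\end{align*}
Thus $m\le102\eps$ and $\|z\|\le102\eps/\sigma$.

Write $\theta=gu+\theta'$, where $\theta'\perp u$ is independent of the standard Gaussian $g$. Then
\[
X(\theta')\tilde u=X(\tilde u)\theta'=(E(u)-X(z))\theta' ,
\]
and this vector has expected squared norm at most $(103\eps)^2$. By Markov's inequality and \eqref{eq:conc}, with probability at least $1/2$ we have both $\|X(\theta')\tilde u\|\le206\eps$ and $\|\Pi X(\theta')\Pi\|\le\tau\ell$. Independently, $g\ge1.04\ell$ with probability at least $(8r)^{-1.04^2}/(5\ell)\ge2c_0r^{-1.1}$, for a suitable absolute $c_0$.

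On these events, $\Pi X(\theta)\Pi/(g\sigma)=\tilde u\tilde u^\top+\Delta$, where
\[
\Delta=\frac{\Pi E(u)\Pi}{\sigma}+\frac{\Pi X(\theta')\Pi}{g\sigma},\qquad\|\Delta\|\le\frac\eps\sigma+\frac{1.02}{1.04}\le0.981,\qquad\|\Delta\tilde u\|\le\frac{104\eps}\sigma .
\]
Let $\bar u=\tilde u/\|\tilde u\|$. Testing on $\bar u$ shows that the top eigenvalue $\xi$ of $\tilde u\tilde u^\top+\Delta$ is at least $0.999$. The eigenvalue equation gives $\xi P_{\bar u}v=P_{\bar u}\Delta v$, so $(0.999-0.981)\|P_{\bar u}v\|\le\|\Delta\bar u\|\le10^{-17}$. Together with $\|\bar u-u\|\le2\|z\|$, this gives $\dist(v,u)\le1/K$.

\smallskip\noindent\emph{Case $\kappa>1$.} Since $\Sigma^{1/2}G\Sigma^{1/2}\preceq\tau^2I$, we have $\Ex\ip{X(\theta)}M^2\le\tau^2\fro M^2$ for every matrix $M$. Hence
\[
\Ex\|\cD(X(\theta))u\|^2\le\kappa^2\sum_k\ip{u_k}u^2\,\Ex\big(y_k^\top X(\theta)y_k\big)^2\le\kappa^8\tau^2 .
\]
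Since $\Sigma\preceq I$, we also have $\Ex\|F(\theta)u\|^2\le\varphi(u)^2\le\tau^2$. It follows that $u^\top Hu=\Ex\|X(\theta)u\|^2\le4\kappa^8\tau^2$, and so $\|z\|\le2\kappa^4\tau/\Lambda\le K^{-2}$.

Let $\mathcal K=\{\theta:\|\Pi X(\theta)\Pi\|\le\Lambda\ell\}$ and $t=K^8\ell$. By \eqref{eq:key}, $y^\top\Sigma^{-1}y=\|y\|^2+\fro{X(y)}^2/\tau^2\le2\kappa^2$. Shifting the Gaussian density, and using $\mathcal K=-\mathcal K$ and \eqref{eq:conc}, we get
\[
\Pr(\theta-ty\in\mathcal K)=e^{-t^2y^\top\Sigma^{-1}y/2}\,\Ex\big[\mathbf 1_{\mathcal K}(\theta)\cosh(t\,y^\top\Sigma^{-1}\theta)\big]\ge\tfrac34e^{-\kappa^2t^2}\ge p_0 .
\]
On this event $\Pi X(\theta)\Pi/(t\sigma)=uu^\top+\Delta$, with
\[
\|\Delta\|\le2\|z\|+\eps/\sigma+\Lambda\ell/(t\sigma)\le4K^{-2}.
\]
The top eigenvalue is at least $1-\|\Delta\|$, so the eigenvalue equation gives $\|P_uv\|\le\|\Delta\|/(1-\|\Delta\|)$. Thus $\dist(v,u)\le6K^{-2}\le1/K$.
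\end{proof}

By the choice of $N_1$ and a union bound, with probability at least $1-p$ every good $i$ has a seed with $\dist(v,u_i)\le1/K$. We assume this from now on. The rest of the proof is deterministic.

\subsection{Analysis of the refinement}
\begin{lemma}[One update]\label{lem:step}
Let $i$ be good, and let $v$ be a unit vector with $\alpha:=\|v-u_i\|\le1/K$. Put $M=X(x(v))$ and $\lambda=v^\top Mv$. Then $\lambda\ge0.93\sigma_i$, and
\[
\fro{M-\lambda vv^\top}\le2\sigma_i\alpha+13\kappa\eps_i,\qquad\Big\|\frac{Mv}{\|Mv\|}-u_i\Big\|\le\frac\alpha2+\frac{20\kappa\eps_i}{\sigma_i}.
\]
\end{lemma}
\begin{proof}
Drop the index $i$, and let $x=x(v)$, $a=\ip vy$, $b=\ip xu$ and $g=\sigma\alpha^2+\eps$. The bounds \eqref{eq:ab} hold, and they give $|b/a-1|\le4\kappa\alpha$. Write
\[
M=\lambda vv^\top+vz^\top+zv^\top+R,\qquad z=P_vMv,\quad R=P_vMP_v .
\]
The vector $y/a$ is feasible in \eqref{eq:ls}, so $\fro R\le(\sigma\|P_vu\|^2+\eps)/a\le1.02g$. Substituting the expression for $M$ into $My=\sigma bu+E(y)x$ and dividing by $a$, we obtain
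\[
\big\|(\lambda+\ip zy/a)\,v+z-\sigma(b/a)u\big\|\le(1.02\kappa g+2\kappa\eps)/a\le4\kappa g .
\]
The part orthogonal to $v$ gives
\[
\|z-\sigma P_vu\|\le4\kappa g+4\kappa\sigma\alpha^2\le8\kappa g,\qquad\text{hence}\qquad\|z\|\le1.1\sigma\alpha+8\kappa\eps .
\]
The part along $v$ gives
\[
|\lambda-\sigma|\le4\kappa g+1.02\kappa\|z\|+\sigma(4\kappa\alpha+\alpha^2/2)\le6\kappa\sigma\alpha+13\kappa^2\eps\le0.07\sigma .
\]
The residual is at most $\sqrt2\|z\|+\fro R\le2\sigma\alpha+13\kappa\eps$. Finally,
\[
Mv-\lambda u=\lambda(\alpha^2/2)\,v+(z-\sigma P_vu)+(\sigma-\lambda)P_vu
\]
has norm at most $15\kappa\sigma\alpha^2+9\kappa\eps$. By \eqref{eq:elem}, the new vector is within $2\|Mv-\lambda u\|/\lambda\le33\kappa\alpha^2+20\kappa\eps/\sigma$ of $u$. Now use $\kappa\alpha\le0.01$.
\end{proof}

\begin{lemma}[Representatives]\label{lem:rep}
For each good $i$, exactly one kept candidate has $\dist(v,u_i)\le1/K$. This candidate $(\hat\lambda_i,\hat u_i)$, which we call the \emph{representative} of $i$, satisfies
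\[
|\hat\lambda_i-\sigma_i|+\sigma_i\|\hat u_i-u_i\|\le K^3\beps_i\le K^{-7}\sigma_i .
\]
Distinct good indices have distinct representatives.
\end{lemma}
\begin{proof}
Negating $v$ and $x$ throughout a run of step 3 gives another valid run with the same final record whenever $\lambda\neq0$. So we may assume that the seed of $i$ has $\|v-u_i\|\le1/K$. By Lemma~\ref{lem:step}, all iterates stay in this ball. The last one has
\[
\alpha\le2^{-N_2}+40\kappa\eps_i/\sigma_i\le40\kappa\beps_i/\sigma_i\le K^{-9},\qquad\rho\le93\kappa\beps_i\le K\beps_i\le K^{-8}\lambda .
\]
It is therefore a candidate. Either it is kept, or a kept candidate with no larger residual lies within $1/(2K)$ of it. In both cases, some kept candidate has $\dist(v,u_i)\le1/K$ and $\rho\le K\beps_i$.

Now take any candidate with $\dist(v,u_i)\le1/K$. Apply Lemma~\ref{lem:cert} to $\pm(\lambda,v,x)$, with the sign that brings $v$ close to $u_i$. This gives
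\[
|\pm\lambda-\sigma_i|+\sigma_i\dist(v,u_i)\le12\kappa^2(\rho+\eps_i)\le K^{-6}(\lambda+\sigma_i).
\]
So the sign is $+$, $\lambda\le2\sigma_i$, and $\|v-u_i\|\le3K^{-6}$. Step 4 cannot keep two such candidates, which proves uniqueness. For the kept one, the middle expression is at most $12\kappa^2(K+1)\beps_i\le K^3\beps_i$. The last claim holds because $\dist(u_i,u_k)\ge\sqrt2/\kappa>2/K$ for $i\ne k$.
\end{proof}

\subsection{Analysis of the pruning}
Let $\cA$ be the set of good indices whose representatives are accepted, and $\cB$ the set of the other good indices. Let $\cC$ be the set of accepted candidates that are not representatives. We must bound the weights in $\cB$ and $\cC$. The next lemma shows that a vector far from all components can be detected by testing against any direction that has some correlation with it.

\begin{lemma}[Detecting false components]\label{lem:rigid}
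Let $v,q$ be unit vectors with $\gamma:=\ip vq\ge1/K$. If $\|(vv^\top-\cD(vv^\top))q\|\le K^{-4}$, then $\dist(v,u_k)<1/(2K)$ for some $k$.
\end{lemma}
\begin{proof}
Put $\beta_k=\ip{y_k}v$ and $t_k=\beta_k\ip{u_k}q/\gamma$. The vector
\[
w=\gamma^{-1}(vv^\top-\cD(vv^\top))q=v-\sum_k\beta_kt_ku_k
\]
has norm at most $K^{-3}$. It satisfies $\ip w{y_k}=\beta_k(1-t_k)$ and $\ip wq=\gamma(1-\sum_kt_k^2)$. Therefore
\[
\sum_k|t_k(1-t_k)|\le\gamma^{-1}\|U^\top q\|\,\|Y^\top w\|\le\kappa^2K^{-2}=10^{-4},\qquad\Big|1-\sum_kt_k^2\Big|\le10^{-4}.
\]
Every real $t$ satisfies $|t^2-\mathbf 1\{t>1/2\}|\le3|t(1-t)|$. So the number of indices with $t_k>1/2$ is within $4\cdot10^{-4}$ of $1$, and there is exactly one such index $k$. For $l\ne k$ we have $|t_l|\le|1-t_l|$, so $|\beta_lt_l|\le|\ip w{y_l}|$. Hence
\[
\|v-\beta_kt_ku_k\|\le\|w\|+\kappa\|Y^\top w\|\le2\kappa^2K^{-3},
\]
and $\dist(v,u_k)\le3\kappa^2K^{-3}<1/(2K)$.
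\end{proof}

\begin{lemma}[Extra terms]\label{lem:extra}
$\sum_{j\in\cC}\lambda_j^2\le5K^{20}\Xi^2$.
\end{lemma}
\begin{proof}
Apply Gram--Schmidt to the accepted vectors in their order of acceptance. This gives orthonormal vectors $q_j$ with $\ip{v_j}{q_j}\ge1/K$. Let $j\in\cC$.

Suppose first that $\dist(v_j,u_k)\ge1/(2K)$ for all $k$. Write $X(x_j)=\lambda_jv_jv_j^\top+R_j$, where $\fro{R_j}\le K^{-8}\lambda_j$. By the definition of $F$ and Lemma~\ref{lem:rigid},
\[
2\kappa\,\varphi(q_j)\ge\|F(x_j)q_j\|\ge K^{-4}\lambda_j-2\kappa^4\fro{R_j}\ge\tfrac12K^{-4}\lambda_j .
\]
So $\lambda_j\le K^5\varphi(q_j)$. By \eqref{eq:budget}, these $j$ contribute at most $K^{10}\Xi^2$.

Otherwise $\dist(v_j,u_k)<1/(2K)$ for some $k$. This $k$ is bad, since for good $k$ Lemma~\ref{lem:rep} would make $j$ its representative. Any two accepted vectors have $\dist\ge1/K$, so each $k$ arises for at most one $j$. Lemma~\ref{lem:cert}, with the appropriate sign, gives $\lambda_j\le\sigma_k+12\kappa^2(K^{-8}\lambda_j+\eps_k)$. As $\sigma_k<K^{10}\beps_k$, we get $\lambda_j\le2K^{10}\beps_k$. These $j$ contribute at most $4K^{20}\Xi^2$.
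\end{proof}

\begin{lemma}[Lost terms]\label{lem:lost}
$\sum_{i\in\cB}\sigma_i^2\le12K^{20}\Xi^2$.
\end{lemma}
\begin{proof}
For $t>0$, let $\cA_t,\cB_t,\cC_t$ be the subsets of $\cA,\cB,\cC$ whose candidate weight is at least $t$. The accepted vectors of weight at least $t$ span a space $W_t$ of dimension $|\cA_t|+|\cC_t|$. For $i\in\cA_t$, the vector $u_i$ is within $\|\hat u_i-u_i\|$ of $W_t$. For $i\in\cB_t$, all vectors accepted before $\hat u_i$ was scanned have weight at least $t$. Since $\hat u_i$ was rejected, it is within $1/K$ of $W_t$, and so $u_i$ is within $2/K$ of $W_t$.

The matrix with columns $u_i$, $i\in\cA_t\cup\cB_t$, has $|\cA_t|+|\cB_t|$ singular values, all at least $1/\kappa$. Its projection onto $W_t$ has rank at most $|\cA_t|+|\cC_t|$. By the Eckart--Young theorem,
\[
\frac{|\cB_t|-|\cC_t|}{\kappa^2}\le\sum_{i\in\cA_t}\|\hat u_i-u_i\|^2+\frac{4|\cB_t|}{K^2}.
\]
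Hence $|\cB_t|\le2|\cC_t|+2\kappa^2\sum_{i\in\cA_t}\|\hat u_i-u_i\|^2$. Multiply by $2t$ and integrate over $t>0$. By Lemmas~\ref{lem:rep} and~\ref{lem:extra} and \eqref{eq:budget},
\[
\sum_{i\in\cB}\hat\lambda_i^2\le2\sum_{j\in\cC}\lambda_j^2+2\kappa^2\sum_{i\in\cA}\hat\lambda_i^2\|\hat u_i-u_i\|^2\le10K^{20}\Xi^2+3\kappa^2K^6\Xi^2\le11K^{20}\Xi^2 .
\]
Finally, $\hat\lambda_i\ge0.99\sigma_i$ for $i\in\cB$.
\end{proof}

\paragraph{Completing the proof:} Match each $i\in\cA$ with its representative. Match the remaining components arbitrarily with the elements of $\cC$ and the zero pairs, and use $\|\lambda v-\sigma u\|^2\le2\lambda^2+2\sigma^2$ for these. By \eqref{eq:budget}, \eqref{eq:bad} and Lemmas~\ref{lem:rep}, \ref{lem:extra} and~\ref{lem:lost},
\[
\err^2\le K^6\Xi^2+2\Big(\sum_{j\in\cC}\lambda_j^2+\sum_{i\in\cB}\sigma_i^2+\sum_{i\text{ bad}}\sigma_i^2\Big)\le37K^{20}\Xi^2 .
\]
With \eqref{eq:E}, this gives
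\[
\err\le7K^{10}\big(9\kappa^5\fro{X_0-\Lo}+\zeta\big)\le K^{15}\big(\fro{X_0-\Lo}+\zeta\big),
\]
which proves Theorem~\ref{thm:decomp}. \qed

\end{document}
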